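# A Jacobian-free method of arbitrary order and quadratic cost for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traub–Steffensen-type methods for $m$ nonlinear equations, such as the recent fifth-order proposal of Sharma, Singh and Kumar, factorize an $m\times m$ divided difference matrix in every iteration. We construct a multi-step derivative-free method that avoids this factorization. It is deterministic and has no memory. It converges locally to every zero near which the Jacobian is invertible and Lipschitz, with no assumption of sparsity, symmetry or genericity. Order five, or any other fixed order, is obtained with $m+O(\sqrt m)$ function evaluations and $O(m^2)$ further operations per iteration. For large $m$, another choice of parameters gives order $\lfloor\sqrt m/\log m\rfloor$ with $(1+o(1))m$ evaluations, $O(m^2)$ operations and $O(m^{3/2})$ storage. When the evaluation cost per component is bounded, the efficiency index of the fifth-order scheme is thereby improved by a factor of at least a constant times $m\log m$. All results refer to exact arithmetic.

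## 1 Introduction

Let $G:\Omega\subseteq\mathbb R^m\to\mathbb R^m$ have a zero $t^*$. Write $t$ for the current iterate, $t^+$ for the next one, and $e=\|t-t^*\|$ for the error in the maximum norm. A method has *order at least $p$* if $\|t^+-t^*\|\le Ce^p$ for all $t$ near $t^*$. When only values of $G$ are available, the basic second-order method is the Traub–Steffensen iteration
$$t^+=t-[t+\beta G(t),t;G]^{-1}G(t),\qquad\beta\ne0,$$
where $[\cdot,\cdot\,;G]$ is the divided difference matrix. It takes $m+1$ evaluations of $G$ and about $m^3/3$ products for the LU factorization.

Many higher-order variants need two divided differences or two factorizations; see the survey in [17]. Sharma, Singh and Kumar [17] use one of each. With $A=[t+\beta G(t),t-\beta G(t);G]$, their method $M_{5,1}$ is
$$
\begin{aligned}
w&=t-A^{-1}G(t),\qquad y=w-A^{-1}G(w),\qquad z=w+A^{-1}G(w),\\
t^+&=w-A^{-1}\big(-3G(w)+3G(y)+2G(z)\big).
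\end{aligned}\tag{1.1}
$$
Their main theorem [17, Theorem 2] asserts order five, at a cost of $m+5$ evaluations and $m^3/3+O(m^2)$ products. Example 1 below shows that this error estimate can fail for systems. Order $p$ is nevertheless available at a similar cost from the frozen scheme
$$y_0=t,\qquad y_j=y_{j-1}-A^{-1}G(y_{j-1}),\qquad t^+=y_{p-1},\tag{1.2}$$
which takes $m+p-1$ evaluations when $A$ is a one-sided difference matrix; see Brent [2] and Amat et al. [1].

For large systems with inexpensive components, the single factorization dominates the cost. Each of the known alternatives has a drawback.

- Fast matrix multiplication [9, 19] lowers the exponent $3$ to some $\omega>2$.
- A Broyden step costs $O(m^2)$ operations, but the standard guarantee is quadratic convergence over $2m$ steps [12].
- Finite-difference Newton–Krylov methods with full orthogonalization have a local convergence theory [4]. In the worst case they need $m$ inner steps and a cubic number of operations.
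- Short recurrences can break down. The linear solver IDR($s$) [18] terminates after $m+m/s$ matrix–vector products and $O(sm^2)$ operations in the generic case. The topological $\varepsilon$-algorithm converges quadratically under an additional non-degeneracy hypothesis [15].

Our purpose is to bring the arithmetic down to $O(m^2)$, the size of the data in one divided difference matrix. We do so for every regular zero and with no increase in the leading term $m$ of the number of evaluations. The order can then be arbitrary, and can even grow with $m$. We know of no earlier method of order greater than one that combines these properties. The statements are local, and operations are counted in exact arithmetic, as in [17].

The construction borrows from exact linear algebra, where the corresponding solvers are randomized. The reduction to a Hankel system is due to Wiedemann [20], and its block form to Coppersmith [8]. Kaltofen [13] showed that unequal block sizes bring the number of matrix–vector products close to $m$. The closest work is that of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [10]. From it we take the sparse block projections, the factorization (2.3), and its repeated use with new right-hand sides. Networks serve as preconditioners in [5, 20], and superconcentrators are used for rank computation in [6].

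We add two things. The first is a non-degeneracy theorem for sparse projections of unequal sizes, with a preconditioner of linear cost, valid for every invertible matrix. The second is a nonlinear iteration in which the size of the residual replaces all random choices.

Section 2 develops the method and proves its convergence. Section 3 determines its cost and compares it with (1.1) and (1.2). Section 4 contains examples, and Section 5 concludes.

## 2 Development of method

We first construct a formula for the inverse of a fixed matrix $J$ that uses $J$ only through products $Jv$. These products will then be replaced by divided differences.

Fix positive integers $b,q,k$, and put
$$s=bq,\qquad \ell=qk,\qquad n=bqk=sk=b\ell .$$

An *$n$-superconcentrator* is an acyclic directed graph with $n$ inputs (sources) and $n$ outputs (sinks) in which, for each $i\le n$, any $i$ inputs and any $i$ outputs are joined by $i$ vertex-disjoint paths. Such graphs exist with $O(n)$ vertices and edges [16], and they can be constructed explicitly [11]. Fix one, and give its edges weights $w$.

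Place a vector $v$ on the inputs, and assign to every other vertex the weighted sum of the values at its predecessors. The outputs then carry a vector $S(w)v$, computed in $O(n)$ operations. The entries of $S(w)$ have degree at most one in each weight.

With two more scalars $\delta$ and $z$, let $\theta=(w,\delta,z)\in\mathbb R^\nu$, where $\nu=O(n)$. Define
$$
\begin{gathered}
P=S(w)\operatorname{diag}(\delta,\delta^2,\dots,\delta^n),\\
U=[\,I_s,\ zI_s,\ \dots,\ z^{k-1}I_s\,],\qquad V=[\,z^{\ell-1}I_b,\ \dots,\ zI_b,\ I_b\,]^{\mathsf T}.
\end{gathered}\tag{2.1}
$$
Each of these matrices can be applied to a vector in $O(n)$ operations. For an $n\times n$ matrix $J$, put $T=JP$ and
$$
W=[\,V,T^kV,\dots,T^{(q-1)k}V\,],\qquad K=[\,W,TW,\dots,T^{k-1}W\,],\qquad
L=\begin{bmatrix}U\\UT\\\vdots\\UT^{k-1}\end{bmatrix}.
$$
Both $K$ and $L$ are $n\times n$. The columns of $K$ are those of $V,TV,\dots,T^{\ell-1}V$ in a different order. Consider the block Hankel matrices
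$$H_d=\big(UT^{i+j+1}W\big)_{0\le i,j<d}\quad(1\le d\le k),\qquad H=H_k=LTK,\tag{2.2}$$
whose blocks are $s\times s$. If $H$ is invertible, so are its three factors, and
$$J^{-1}=PKH^{-1}L.\tag{2.3}$$
The following theorem shows that this formula is available for every invertible $J$.

**Theorem 1.** *For every invertible real $n\times n$ matrix $J$, the polynomial*
$$f(\theta)=\prod_{d=1}^k\det H_d$$
*is not identically zero. Its degree in each variable is at most $2n^4$.*

*Proof.* The entries of $T$ have degree at most $n$ in each variable and do not involve $z$. The powers of $T$ occurring in $H$ are at most $k+\ell-1<2n$. Hence the entries of $H$ have degree at most $2n^2$ in each variable, and the degree bound follows. We now choose $w$, $z$ and $\delta$, in this order, so that $f\ne0$.

*Choice of $w$.* Fix $i\le n$. The first $i$ rows of $J$ are independent, so they contain an invertible submatrix on some set $I$ of $i$ columns. Join the inputs $1,\dots,i$ to the outputs in $I$ by disjoint paths. Give the edges of these paths weight one and all other edges weight zero. The leading principal minor of order $i$ of $JS(w)$ is then, up to sign, the determinant of that submatrix.

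Thus each leading principal minor is a nonzero polynomial in $w$. Fix $w$ so that all leading principal minors of $B=JS(w)$ are nonzero.

*Diagonalization for small $\delta$.* Fix $i$. We seek an eigenvector $x$ of $T=B\operatorname{diag}(\delta,\dots,\delta^n)$ with $x_i=1$ and eigenvalue $\delta^i\lambda$. With $y_j=\delta^{j-i}x_j$, the eigenvalue equation reads $By=\lambda x$. Take $y_1,\dots,y_{i-1},\lambda,x_{i+1},\dots,x_n$ as unknowns. The equation is polynomial in these unknowns and $\delta$, and at $\delta=0$ it becomes
$$B(y_1,\dots,y_{i-1},1,0,\dots,0)^{\mathsf T}=\lambda(0,\dots,0,1,x_{i+1},\dots,x_n)^{\mathsf T}.$$
Let $B_j$ be the leading $j\times j$ submatrix of $B$, with $\det B_0=1$. The first $i-1$ equations determine $y_1,\dots,y_{i-1}$. The next gives $\lambda=\det B_i/\det B_{i-1}\ne0$, and the rest determine $x_{i+1},\dots,x_n$.

The Jacobian with respect to the unknowns is block triangular, with diagonal blocks $B_{i-1}$, $-1$ and $-\lambda I$. The implicit function theorem therefore applies. Doing this for every $i$ gives, for small $\delta\ne0$,
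$$T=X\Lambda X^{-1},\qquad\Lambda=\operatorname{diag}\big(\delta\lambda_1(\delta),\dots,\delta^n\lambda_n(\delta)\big).$$
Here $X=X(\delta)$ and the $\lambda_i$ are continuous at $0$, all $\lambda_i(0)$ are nonzero, and $X(0)$ is unit lower triangular. None of these depends on $z$.

*Choice of $z$.* Put $\hat U=UX$ and $\hat V=X^{-1}V$. Divide the columns of $\hat U$ into $k$ consecutive groups of size $s$, and the rows of $\hat V$ into $\ell$ consecutive groups of size $b$. Number the groups from zero.

At $\delta=0$, group $j$ of $\hat U$ equals $z^j(Y_j+O(z))$, and group $j$ of $\hat V$ equals $z^{\ell-1-j}(Y_j'+O(z))$. The matrices $Y_j$ and $Y_j'$ are diagonal blocks of $X(0)$ and $X(0)^{-1}$, so they are unit lower triangular. Fix $z\ne0$ so small that all these groups are invertible at $\delta=0$.

*Choice of $\delta$.* Fix $d$, and let $E_d=\{lk+j:0\le l<q,\ 0\le j<d\}$, a set of $qd$ integers. Up to a permutation of columns,
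$$H_d=\big(\hat U\Lambda^{i}\cdot\Lambda\cdot\Lambda^{j}\hat V\big)_{0\le i<d,\ j\in E_d}.$$
Apply the Cauchy–Binet formula, and then Laplace's expansion along the block rows of the left factor and the block columns of the right factor. This writes $\det H_d$ as a sum over

- sets $I\subseteq\{1,\dots,n\}$ of size $ds$,
- partitions of $I$ into sets $I_i$ of size $s$, for $0\le i<d$, and
- partitions of $I$ into sets $I'_j$ of size $b$, for $j\in E_d$.

For $a\in I$, let $i(a)$ and $j(a)$ be the labels of the two parts containing $a$. The corresponding term is
$$\pm\prod_i\det\hat U_{I_i}\ \prod_j\det\hat V_{I'_j}\ \prod_{a\in I}\big(\delta^a\lambda_a(\delta)\big)^{1+i(a)+j(a)},$$
where the subscripts select columns of $\hat U$ and rows of $\hat V$. It is a function continuous at $\delta=0$, multiplied by $\delta$ to the power
$$\sum_{a\in I}a\,\big(1+i(a)+j(a)\big).\tag{2.4}$$

Exactly one term minimizes (2.4). Indeed, if $I\ne\{1,\dots,ds\}$, moving $I$ and its labels onto this set in an order-preserving way strictly decreases the sum. If $a<a'$ and $i(a)<i(a')$, exchanging the two labels strictly decreases it, and the same holds for $j$. So the minimum requires $I=\{1,\dots,ds\}$ with both labelings non-increasing, and this determines the term.

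In this term the $I_i$ and $I'_j$ are among the consecutive groups considered above. Its coefficient is therefore nonzero at $\delta=0$. Hence $\det H_d\ne0$ for all sufficiently small $\delta\ne0$. This holds for each of the finitely many $d$, which proves the theorem. ∎

### 2.1 Generalized method

We return to $G(t)=0$ and choose $b,q,k$ with $n=bqk\ge m$. If $n>m$, replace $G$ by $(t,t')\mapsto(G(t),t')$ with $t'\in\mathbb R^{n-m}$. Start each iteration with $t'=0$, and discard $t'$ at its end. Discarding it does not increase the error, and one value of the extended map costs one value of $G$. We may therefore work in dimension $n$.

Let $r=\|G(t)\|$, and stop if $r=0$. In place of the divided difference matrix we use the directional divided difference
$$\mathcal D(v)=\frac{\|v\|}{r}\Big(G\Big(t+\frac{r}{\|v\|}v\Big)-G(t)\Big),\qquad\mathcal D(0)=0.$$
Put $\tilde T(v)=\mathcal D(Pv)$. This map need not be linear. It acts on matrices column by column, and $\tilde T^j$ denotes its $j$-th iterate.

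Let $\Delta$ be the least power of two exceeding $2n^4$, and fix an integer $p\ge2$. One iteration consists of three steps.

**Step 1.** Define $P,U,V$ by (2.1), with
$$\tau=\frac1{1+|\log r|},\qquad\theta_i=\tau^{\Delta^{i-1}}\quad(1\le i\le\nu).\tag{2.5}$$

**Step 2.** Compute $V_0=V$ and $V_j=\tilde T(V_{j-1})$ for $1\le j\le\ell+k-1$. Put
$$A_i=U\,[\,V_{i+1},V_{i+1+k},\dots,V_{i+1+(q-1)k}\,]\qquad(0\le i\le2k-2).$$
These blocks define $\tilde H_d=(A_{i+j})_{0\le i,j<d}$ and $\tilde H=\tilde H_k$.

**Step 3.** Compute
$$y_0=t,\qquad y_j=y_{j-1}-R\big(G(y_{j-1})\big)\quad(1\le j\le p),\qquad t^+=y_p.\tag{2.6}$$

The operator $R$ imitates (2.3). Given $g$, solve
$$\tilde Hc=\big(Ug;\ U\tilde T(g);\ \dots;\ U\tilde T^{k-1}(g)\big),\tag{2.7}$$
where the vectors on the right are stacked. Split $c$ into pieces $c_0,\dots,c_{\ell-1}\in\mathbb R^b$, with $c_j$ in the positions that $T^jV$ occupies in $K$. Then $R(g)=Pu$, where $u$ is obtained in one of two ways.

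- *Stored form:* $u=\sum_{j<\ell}V_jc_j$.
- *Horner form:* start from $u=Vc_{\ell-1}$, and replace $u$ by $\tilde T(u)+Vc_j$ for $j=\ell-2,\dots,0$.

The first form saves evaluations, and the second saves arithmetic and storage. The convergence of both is described by the next theorem.

**Theorem 2.** *Let $G$ be continuously differentiable near its zero $t^*$. Suppose that $J=G'(t^*)$ is invertible and that $\|G'(t)-J\|=O(\|t-t^*\|)$. Then either form of the method is well defined for all $t\ne t^*$ sufficiently close to $t^*$, all the matrices $\tilde H_d$ are invertible, and*
$$\|t^+-t^*\|\le C\,e^{p+1}|\log e|^{\kappa}\tag{2.8}$$
*with $C$ and $\kappa$ independent of $t$. In particular, the method converges from every sufficiently close starting point, with order at least $p'$ for every $p'<p+1$.*

*If rule (2.5) is replaced by a fixed $\theta$, then for almost every $\theta$ the same conclusions hold with $\kappa=0$. The exceptional set depends on $J$.*

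*Proof.* Constants may depend on $G,b,q,k,p$ and on a bound for $\|\theta\|$, but not on $t$. Rule (2.5) gives $\|\theta\|\le1$. Thus in both cases $P,U,V,T,K,L$ and the $H_d$ are bounded. Since $J$ is invertible, $r$ lies between two positive multiples of $e$.

Rule (2.5) is Kronecker's substitution. Because $\Delta>2n^4$, it sends distinct monomials of $f$ to distinct powers of $\tau$. By Theorem 1, $f(\theta(\tau))$ is a nonzero polynomial in $\tau$. Hence $|f(\theta(\tau))|\ge c_0\tau^{\kappa_0}$ for small $\tau>0$, with some $c_0>0$ and $\kappa_0\ge0$.

All factors of $f$ are bounded above, so each $|\det H_d|$ is at least a constant times $|f|$. Cramer's rule now gives
$$\|H_d^{-1}\|\le\gamma\quad(1\le d\le k),\qquad\gamma=C_0|\log e|^{\kappa_0}\ge1.\tag{2.9}$$
For a fixed $\theta$ with $f(\theta)\ne0$, the same holds with $\kappa_0=0$. By Theorem 1 this excludes only a null set of $\theta$.

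For $v\ne0$ we have
$$\mathcal D(v)=\int_0^1G'\big(t+\xi rv/\|v\|\big)\,v\,d\xi=Jv+O(e\|v\|).$$
Thus $\tilde T(v)=Tv+O(e\|v\|)$. By induction, $\tilde T^j(v)=T^jv+O(e\|v\|)$ for $j\le2n$. It follows that
$$V_j=T^jV+O(e),\qquad\tilde H_d=H_d+O(e).$$
Since $e\gamma\to0$, estimate (2.9) shows that every $\tilde H_d$ is invertible for small $e$, and that
$$\|\tilde H^{-1}\|\le2\gamma,\qquad\tilde H^{-1}-H^{-1}=O(e\gamma^2).$$
The right-hand side of (2.7) is $Lg+O(e\|g\|)$. Therefore
$$c=H^{-1}Lg+O(e\gamma^2\|g\|),\qquad\|c\|=O(\gamma\|g\|).$$

In the stored form, $u=Kc+O(e\|c\|)$. The same is true in the Horner form, since each of its $\ell-1$ steps acts on a vector of size $O(\|c\|)$ and adds an error $O(e\|c\|)$. By (2.3),
$$R(g)=J^{-1}g+O(e\gamma^2\|g\|)\qquad\text{uniformly in }g.$$
If $\|y-t^*\|\le e$, then $G(y)=J(y-t^*)+O(e\|y-t^*\|)$, and so
$$\|y-R(G(y))-t^*\|\le C_1e\gamma^2\,\|y-t^*\|.$$
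For small $e$ the factor $C_1e\gamma^2$ is below $1/2$. The estimate then applies to all $p$ substeps of (2.6), and gives
$$\|t^+-t^*\|\le(C_1e\gamma^2)^p\,e.$$
This is (2.8) with $\kappa=2p\kappa_0$. It also gives $\|t^+-t^*\|\le e/2$, so the iterates remain in the neighbourhood and converge. ∎

## 3 Computational efficiency

An *evaluation* is one value of the vector $G$. An *operation* is an arithmetic operation or comparison of real numbers, or the single logarithm in (2.5). Storage is measured in real numbers. The graph and the roots of unity for the fast Fourier transform depend only on the dimensions and are fixed in advance.

Let $\omega\in(2,3]$ be such that a recursive bilinear algorithm multiplies $s\times s$ matrices in $O(s^\omega)$ operations. Such an algorithm needs $O(s^2)$ storage. One may take $\omega=3$, $\omega=\log_27$ [19] or $\omega=2.38$ [9]. Inversion obeys the same bounds: write $\Gamma^{-1}=(\Gamma^{\mathsf T}\Gamma)^{-1}\Gamma^{\mathsf T}$ and apply the block recursion of [19] to the positive definite factor.

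We first treat the system (2.7). The following lemma is a form of known results on Hankel matrices [3, 10, 14]. We prove it to make the operation and storage bounds explicit.

**Lemma 1.** *Let $A_0,\dots,A_{2k-2}$ be $s\times s$ matrices such that $\tilde H_d=(A_{i+j})_{0\le i,j<d}$ is invertible for $1\le d\le k$. After $O(s^\omega k\log^2(2k))$ operations, each system with matrix $\tilde H_k$ can be solved in $O(s^2k\log(2k))$ operations. The storage is $O(s^2k)$.*

*Proof.* Put $A_i=0$ for $i>2k-2$. For a matrix polynomial $Q=\sum_jQ^{(j)}x^j$, define its moments by $\langle Q\rangle_i=\sum_jA_{i+j}Q^{(j)}$. Then $\langle xQ\rangle_i=\langle Q\rangle_{i+1}$.

For $0\le d\le k$ there is a unique monic $Q_d$ of degree $d$ with $\langle Q_d\rangle_i=0$ for $i<d$. For $d<k$, the matrix $\Gamma_d=\langle Q_d\rangle_d$ is the Schur complement of $\tilde H_d$ in $\tilde H_{d+1}$, with $\Gamma_0=A_0$. It is therefore invertible. Checking the moments of index at most $d$ gives
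$$
\begin{gathered}
Q_{d+1}=xQ_d-Q_d\alpha_d-Q_{d-1}\beta_d,\\
\beta_d=\Gamma_{d-1}^{-1}\Gamma_d,\qquad
\alpha_d=\Gamma_d^{-1}\big(\langle Q_d\rangle_{d+1}-\langle Q_{d-1}\rangle_d\,\beta_d\big),
\end{gathered}\tag{3.1}
$$
where $Q_{-1}=0$ and $\beta_0=0$. Equivalently,
$$(Q_{d+1},Q_d)=(Q_d,Q_{d-1})\,\Theta_d,\qquad\Theta_d=\begin{pmatrix}xI-\alpha_d&I\\-\beta_d&0\end{pmatrix}.$$

We compute $\Theta_d\cdots\Theta_{d+h-1}$ recursively from the moments of $(Q_d,Q_{d-1})$ of index less than $d+2h$. Only $O(h)$ of these can be nonzero. For $h=1$ we use (3.1). Otherwise split $h=h_1+h_2$ into nearly equal parts, and compute the product of the first $h_1$ factors. Its degree is at most $h_1$. One convolution with the given moments therefore yields the moments of $(Q_{d+h_1},Q_{d+h_1-1})$ of index less than $d+h_1+2h_2$. From them compute the product of the other $h_2$ factors, and multiply the two results.

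With the fast Fourier transform, the work outside the two recursive calls is $O(s^\omega h\log(2h))$ and the storage is $O(s^2h)$. Taking $d=0$ and $h=k$, we obtain $Q_k$, $Q_{k-1}$ and $\Gamma_{k-1}^{-1}$ within the stated bounds.

Apply the same construction to the $A_i^{\mathsf T}$, and transpose the resulting polynomials to obtain $Q_d^*$. The form $\{F,Q\}=\sum_{i,j}F^{(i)}A_{i+j}Q^{(j)}$ satisfies $\{xF,Q\}=\{F,xQ\}$. Also $\{Q^*_{d'},Q_d\}=0$ for $d'\ne d$, and $\{Q_d^*,Q_d\}=\Gamma_d$. Consequently
$$Q^*_{d+1}=xQ_d^*-\alpha_d^*Q_d^*-\Gamma_d\Gamma_{d-1}^{-1}Q^*_{d-1},\qquad\alpha_d^*\Gamma_d=\{Q_d^*,xQ_d\}=\Gamma_d\alpha_d,$$
where the last term of the recurrence is absent for $d=0$. The orthogonality relations also show that the blocks $Z_{ij}$ of $\tilde H_k^{-1}$ satisfy
$$\sum_{i,j}Z_{ij}x^iy^j=\sum_{d<k}Q_d(x)\Gamma_d^{-1}Q_d^*(y).$$
Multiply by $x-y$ and use the two recurrences. The sum telescopes to
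$$Q_k(x)\Gamma_{k-1}^{-1}Q_{k-1}^*(y)-Q_{k-1}(x)\Gamma_{k-1}^{-1}Q_k^*(y).$$
The coefficient of $x^{i+1}y^j$ on the left is $Z_{ij}-Z_{i+1,j-1}$, with blocks outside the matrix taken to be zero. Summing along an antidiagonal gives
$$Z_{ij}=\sum_{a=0}^j\Big(Q_k^{(i+1+a)}\Gamma_{k-1}^{-1}Q_{k-1}^{*(j-a)}-Q_{k-1}^{(i+1+a)}\Gamma_{k-1}^{-1}Q_k^{*(j-a)}\Big).$$
Thus $\tilde H_k^{-1}$ is applied to a vector by four convolutions of a matrix sequence with a vector sequence, and $O(k)$ products of $\Gamma_{k-1}^{-1}$ with a vector. This takes $O(s^2k\log(2k))$ operations. ∎

**Theorem 3.** *Under the hypotheses of Theorem 2, an iteration started sufficiently close to $t^*$ uses at most $N$ evaluations, where*
$$N=n+b(k-1)+pk+\begin{cases}0&\text{in the stored form,}\\p(\ell-1)&\text{in the Horner form.}\end{cases}$$
*The Horner form uses $O(ns)$ storage and*
$$O\big(nN+s^\omega k\log^2(2k)+pns\log(2k)\big)\tag{3.2}$$
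*operations. The stored form uses $O(n^2)$ storage, and $O(pn^2)$ operations in addition to (3.2). The constants depend only on the matrix multiplication algorithm.*

*Proof.* Step 2 takes $b(\ell+k-1)=n+b(k-1)$ evaluations. Each substep of (2.6) takes one evaluation for $G(y_{j-1})$, which accounts for $G(t)$, and $k-1$ evaluations for (2.7). The Horner form takes $\ell-1$ more.

The parameters (2.5) cost $O(n\log(2n))$ operations by repeated squaring. There are $O(N)$ applications of $P,U,V,\mathcal D$ and vector additions, each costing $O(n)$ operations. By Theorem 2, Lemma 1 applies to (2.7). Since $s^2k=ns$, it contributes the last two terms of (3.2).

The Horner form keeps only the current $V_j$, the projections $UV_j$, the data of Lemma 1 and $O(n)$ further numbers. The stored form also keeps $V_0,\dots,V_{\ell-1}$, and forms $p$ linear combinations of their $n$ columns. ∎

Particular choices of $b,q,k$ give the results announced in the abstract.

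**Corollary 1.** *Under the hypotheses of Theorem 2, the following can be achieved per iteration.*

1. *For any $p\ge2$: order at least $p$, with fewer than $m+(p+2)\lceil\sqrt m\,\rceil$ evaluations and $O(pm^2)$ operations. In particular, order five takes fewer than $m+7\lceil\sqrt m\,\rceil$ evaluations and $O(m^2)$ operations. Both statements also hold with $m^{0.28}$ in place of $\sqrt m$.*
2. *For large $m$: order at least $\lfloor\sqrt m/\log m\rfloor$, with $m+O(m/\sqrt{\log m})$ evaluations, $O(m^2)$ operations and $O(m^{3/2})$ storage.*
3. *For fixed $p\ge2$ and $\varepsilon>0$, and large $m$: order at least $p$, with at most $(1+\varepsilon)m$ evaluations, $O(m^2)$ operations and $O(m)$ storage. Here the constants depend on $p$ and $\varepsilon$.*

*Proof.* (1) Use the stored form with $b=1$, $k=\lceil\sqrt m\,\rceil$, $q=\lceil m/k\rceil$ and $\omega=\log_27$. Then $n<m+k$, so $N<m+(p+2)k$. Also $s^\omega k=O(m^{1.91})$ and $ns=O(m^{3/2})$. For the last assertion take $k=\lceil m^{0.28}\rceil$ and $\omega=2.38$. Then $s^\omega k=O(m^{1.994})$ and $ns=O(m^{1.72})$.

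(2) Use the Horner form with $\omega=\log_27$ and
$$p=\lfloor\sqrt m/\log m\rfloor,\qquad k=\lceil\sqrt m\,\rceil,\qquad b=\big\lceil\sqrt{m/\log m}\,\big\rceil,\qquad q=\lceil m/(bk)\rceil.$$
Then $n<m+bk$ and $s=O(\sqrt m)$. Hence
$$N\le m+2bk+pk+pn/b=m+O(m/\sqrt{\log m}),$$
and every term of (3.2) is $O(m^2)$.

(3) Use the Horner form with $b=q=\lceil(2p+2)/\varepsilon\rceil$ and $k=\lceil m/b^2\rceil$. Then $s=b^2$ is constant, and
$$N\le(m+b^2)\big(1+(2p+1)/b\big)\le(1+\varepsilon)m$$
for large $m$. ∎

Fast matrix multiplication is not essential for a fixed order. With $\omega=3$ and $k=\lceil\sqrt m\log m\rceil$, the proof of part 1 gives $O(pm^2)$ operations and $m+O(p\sqrt m\log m)$ evaluations.

As in [17], the efficiency index of a method of order $p$ is, up to normalization,
$$E=\frac{\log p}{C},\qquad C=\mu\,mN+(\text{products})+\eta\,(\text{quotients}).$$
Here $\mu$ is the evaluation cost per component and $\eta$ is the cost of a quotient, both measured in products. We keep $\eta$ fixed. Let $M_*$ be the method of Corollary 1(2). For large $m$ its index satisfies
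$$E_*\ge c\,\frac{\log m}{(1+\mu)m^2},$$
where $c$ denotes a positive constant independent of $m$ and $\mu$.

**$M_*$ versus $M_{5,1}$.** The cost computed in [17] is at least $m^3/3+\mu m^2$. Even if $M_{5,1}$ is credited with order five,
$$\frac{E_*}{E_{5,1}}\ge c\,\frac{m+\mu}{1+\mu}\,\log m.$$
The ratio tends to infinity uniformly in $\mu$. For bounded $\mu$ it is at least a constant times $m\log m$.

**$M_*$ versus the frozen scheme.** Suppose that the factorization in (1.2) costs a constant times $m^\omega$, and each substep a constant times $m^2$. Whatever order $p$ is selected, the index is
$$O\Big(\frac{\log p}{m^\omega+pm^2}\Big)=O\Big(\frac{\log m}{m^\omega}\Big).$$
For bounded $\mu$, the method $M_*$ is therefore better by a factor of at least a constant times $m^{\omega-2}$. When $\mu$ is so large that evaluations already dominate the factorization, we claim no advantage in efficiency over (1.2).

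## 4 Examples

The following examples are exact calculations.

**Example 1.** The fifth-order estimate for (1.1) fails for
$$G(t)=(t_1+t_2^2,\ t_2+t_1^2)^{\mathsf T},\qquad t^*=0.$$
The central divided difference equals $G'(t)$ for every $\beta\neq0$. From $t=(\xi,0)^{\mathsf T}$ with $\xi\ne0$ we obtain
$$A=\begin{pmatrix}1&0\\2\xi&1\end{pmatrix},\quad w=\begin{pmatrix}0\\\xi^2\end{pmatrix},\quad y=\begin{pmatrix}-\xi^4\\2\xi^5\end{pmatrix},\quad z=\begin{pmatrix}\xi^4\\2\xi^2-2\xi^5\end{pmatrix}.$$
The first component of the new iterate is $-4\xi^4+16\xi^7-20\xi^{10}$, which is not $O(e^5)$. Our Theorem 2 applies to this system, and with $p=5$ it gives an error $o(e^5)$.

**Example 2.** Quadratic cost cannot be obtained by merely truncating an unpreconditioned Krylov solver. Let $G(t)=Jt$, where $J$ permutes the coordinate vectors cyclically: $Ju_i=u_{i+1}$ for $i<m$, and $Ju_m=u_1$. At $t=\xi u_m$, the vectors $G(t),JG(t),\dots,J^{j-1}G(t)$ span the same space as $u_1,\dots,u_j$. For $j<m$, no correction from this space reduces the error. Corollary 1 covers this system as it does any other.

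**Example 3.** The dependence of $\theta$ on the residual is needed. Let $n=m$ and $b<m$, and fix any $\theta$. If $P$ is singular, then $H$ is singular for every $J$. Otherwise take $G(t)=P^{-1}t$. Then $T=I$, the matrix $K$ has rank at most $b$, and $\tilde H=H$ is singular at every starting point. So no fixed $\theta$ serves all systems, whereas rule (2.5) does.

## 5 Conclusions

The one dense factorization that remains in (1.1) can be removed. At every zero near which the Jacobian is invertible and Lipschitz, order five is attained with $m+O(\sqrt m)$ evaluations and $O(m^2)$ operations. For large $m$, order $\lfloor\sqrt m/\log m\rfloor$ is attained with $(1+o(1))m$ evaluations and $O(m^2)$ operations.

These results concern local order and operation counts in exact arithmetic. The method uses more evaluations per iteration than the $m+5$ of (1.1), although the ratio tends to one in parts 1 and 2 of Corollary 1. The constants in Theorem 2 depend on $G$ and $m$. Krylov matrices can be badly conditioned and the parameters (2.5) are widely separated in size, so the region of convergence may be very small and the required precision high. We have made no floating-point tests and claim no numerical stability.

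The recently proved Kung–Traub bound [7] limits the order of scalar methods in terms of evaluations alone. It does not address the trade-off with arithmetic studied here. We leave open whether order five is possible with $m+O(1)$ evaluations and $O(m^2)$ operations.
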